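\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\par\medskip}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\step}[1]{\par\smallskip\emph{\underline{Step #1}}:}

\begin{document}

\title{\bf Minimax Rates for Smooth Regression and Classification of Inhomogeneous Data When Each Arriving Node Consults $k$ Neighbours}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Nodes arrive one at a time at independent, not necessarily identically distributed locations. On arrival, each node may exchange arbitrary messages with its $k$ nearest predecessors and must then predict its own bounded label. There is no other communication. We find the minimax error of such protocols, up to constant factors and for every $k$, when the regression function is H\"older smooth and the averaged densities converge uniformly, at a polynomial rate, to a density bounded above and below on $[0,1]^d$. For identically distributed data, $k$ neighbours are worth $k^{d+1}$ observations times a logarithmic factor, until the centralized rate is reached. Inhomogeneity leaves the centralized rate unchanged but can make local protocols polynomially worse. We obtain the corresponding classification rates for margin exponents up to the reciprocal of the smoothness. We also show that a recursion with one neighbour and no tuning parameter attains the Bayes error. This last result needs no smoothness of the regression function, only ergodic type conditions and an almost everywhere continuous limiting density.
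\end{abstract}

\section{Introduction}

A vote among a fixed number $k$ of nearest neighbours does not in general attain the Bayes error~\cite{CH}. For independent and identically distributed (i.i.d.) data it does so when $k\to\infty$ and $k/n\to0$~\cite{S77}, and its rates of convergence are well understood~\cite{CD}. Ganesan~\cite{G} studied independent data with different distributions and gave ergodic type conditions for the average error to be asymptotically optimal. The motivating example there is a wireless network, in which a newly arrived node learns about its environment from its $k$ nearest neighbours. That paper closes by asking how performance degrades under weaker assumptions, and by asking for converses.

In the wireless example $k$ is a communication budget. Moreover, a neighbour has more to report than its own observation, because it consulted its own neighbours when it arrived. A converse should therefore cover every way of passing information along. We prove such a converse for smooth regression functions on the unit cube, together with a rule that matches it for every $k$.

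To describe the answer, suppose that the regression function has smoothness $\beta$, and that the average of the first $t$ densities is uniformly within $O(t^{-\gamma})$ of a density bounded above and below. The centralized minimax squared error is of order $1/K$, where $K=n^{2\beta/(2\beta+d)}$; for i.i.d.\ data this goes back to~\cite{S82}. We show that with $k$ neighbours the minimax error, averaged over the nodes $n+1,\dots,2n$, is of order $1/N$, where
\begin{equation}\label{N}
N=\min\Big\{K,\ k\,\min(k,\kappa)^d\,\log\Big(e+\frac{\kappa}{k}\Big)\Big\},\qquad
\kappa=\min\big(n^{\gamma},K^{1/(d+1)}\big).
\end{equation}
Thus a fixed number of neighbours, even one, gives error of order $1/\log n$. For i.i.d.\ data, order $K^{1/(d+1)}$ neighbours are necessary and sufficient for the centralized rate, whereas averaging raw noisy labels needs order $K$. As $\gamma$ decreases to zero, this saving disappears from the exponent.

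Several known rules combine one nearest neighbour search with other operations and reach the Bayes error or the minimax rate. They compress the whole sample~\cite{KW}, first denoise it with a large number of neighbours~\cite{XK}, or search in a growing number of subsamples~\cite{RK}. Blanchard and Jaillet~\cite{BJ} learn from the labels along paths of a modified nearest neighbour tree, for far more general processes than ours, and then aggregate many such predictors centrally. We also learn from ancestors, but none of these rules is designed for the communication constraint above. For dependent sampling, the plain rules are treated in~\cite{DS} (one neighbour, no noise) and in~\cite{BSD} (a growing number of neighbours, with noise).

Two of our estimates have precedents in geometric probability. Aldous~\cite[Proposition 4]{A} bounded the displacement of ancestors in the nearest neighbour tree of a planar Poisson process. Lemma~\ref{lem_line} is an inhomogeneous version in any dimension, with a different proof. The exponent $d+1$ appears in the connectivity threshold of geometric graphs with random time stamps on the edges, found by Brandenberger et al.~\cite{BDKLM}. One case of Lemma~\ref{lem_cone} uses the same first moment count of monotone paths. To our knowledge, the statistical problem has not been studied before, even for i.i.d.\ data.

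Section~\ref{sec_reg} treats regression and contains the main estimates. Section~\ref{sec_class} treats classification, and Section~\ref{sec_conc} returns to wireless networks.

\section{Regression of Inhomogeneous Data by Local Rules}\label{sec_reg}

Let $(X_i,Y_i)$, $i\ge1$, be independent. The location $X_i\in\mathbb{R}^d$ of \emph{node} $i$ has density $f_i$, its label $Y_i$ lies in $[0,1]$, and $h_i(x):=\EE(Y_i\mid X_i=x)$. Node $i$ \emph{consults} the $\min(k,i-1)$ nodes nearest to it among $1,\dots,i-1$. Together with $i$, these form the \emph{meeting} $G_i$, of which $i$ is the \emph{host}. Ties in distance have probability zero.

A \emph{chain} is a strictly monotone sequence of indices in which the meetings of consecutive terms have a common member. Let ${\cal C}_i$ be the set of $j<i$ that are joined to $i$ by a chain. A rule is \emph{$k$-local} if its prediction $Z_i$ of $Y_i$ is a measurable function of $X_1,\dots,X_i$, of $(Y_j)_{j\in{\cal C}_i}$ and of an independent random seed. This includes every protocol in which nodes communicate only at meetings, even with unlimited messages in both directions. Since
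\[\EE(Y_i-Z_i)^2=\EE(Y_i-h_i(X_i))^2+\EE(Z_i-h_i(X_i))^2,\]
we study the last term.

Fix $\beta,\gamma>0$ and $b\ge1$, and put $Q=[0,1]^d$. Let ${\cal P}$ be the class of data distributions with the following two properties.
\begin{itemize}
\item All nodes lie in $Q$, and there is a density $f$ on $Q$ with $1/b\le f\le b$ and
\begin{equation}\label{rate}
\sup_{x}\Big|\frac1t\sum_{j=1}^tf_j(x)-f(x)\Big|\le b\,t^{-\gamma}\qquad\text{for all integers }t\ge1.
\end{equation}
\item All $h_i$ equal one function $h$. Its partial derivatives of order less than $\beta$ are bounded by $b$, and those of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $b$.
\end{itemize}
The noise distribution may change with $i$. Define
\[R(n,k):=\inf\ \sup_{\cal P}\ \frac1n\sum_{i=n+1}^{2n}\EE(Z_i-h(X_i))^2,\]
where the infimum is over $k$-local rules, which may depend on $n,k,d,\beta,\gamma$ and $b$. We write
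\[\gamma_*:=\frac{2\beta}{(2\beta+d)(d+1)},\qquad g:=\min(\gamma,\gamma_*),\]
so that $\kappa=n^g$ in~(\ref{N}).

\begin{theorem}\label{thm_rate}
There are constants $c,C>0$, depending only on $d,\beta,\gamma$ and $b$, such that for all $n\ge2$ and $k\ge1$,
\[\frac cN\le R(n,k)\le\frac CN.\]
The upper bound is attained by a rule in which each node writes a bounded number of real numbers on arrival and never changes them. If $\gamma\ge\gamma_*$, the lower bound already holds for i.i.d.\ uniform locations.
\end{theorem}

When $k\ge2n$ locality is no restriction, and then $N=K$ for every $\gamma$. In general, $R(n,k)$ is of order $1/K$ exactly when $k$ is at least of order
\begin{equation}\label{kstar}
K/\kappa^d=\max\big(K^{1/(d+1)},\,Kn^{-\gamma d}\big).
\end{equation}

For $k=1$ our rule is very simple. Let $p(i)$ be the nearest predecessor of node $i\ge2$. Starting from any $Z_1\in[0,1]$, set
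\begin{equation}\label{one}
Z_i=\frac{\log p(i)}{\log i}\,Z_{p(i)}+\Big(1-\frac{\log p(i)}{\log i}\Big)Y_{p(i)}.
\end{equation}
This one rule has the optimal order $1/\log n$ on every class ${\cal P}$. It remains consistent when there is no smoothness, no rate in~(\ref{rate}) and no common regression function.

\begin{theorem}\label{thm_one}
Suppose there are an almost everywhere continuous density $f$ on $\mathbb{R}^d$ and a measurable $h:\mathbb{R}^d\to[0,1]$ such that
\begin{equation}\label{ces}
\sup_x\Big|\frac1n\sum_{i=1}^nf_i(x)-f(x)\Big|\longrightarrow0
\quad\text{and}\quad
\frac1n\sum_{i=1}^n\EE|h_i(X_i)-h(X_i)|\longrightarrow0.
\end{equation}
Then the rule~(\ref{one}) satisfies $\frac1n\sum_{i=1}^n\EE(Z_i-h_i(X_i))^2\longrightarrow0$.
\end{theorem}

We use the following conventions. The constants $c,C$ may change from line to line, and $C_q$ may also depend on $q$. We write $B(x,r)$ for a Euclidean ball and $|U|$ for the volume of a set $U$. The \emph{intensity} of a set $I$ of nodes is $\sum_{j\in I}f_j$. The number of nodes of $I$ in a given region is a sum of independent indicators, so Chernoff bounds apply to it. In particular, if its mean is $\mu$, it vanishes with probability at most $e^{-\mu}$.

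Under $\PP_{i,x}$ we keep the first $i-1$ nodes and place node $i$ at $x$. The corresponding expectation and $L^q$ norm are $\EE_{i,x}$ and $\|\cdot\|_q$. Auxiliary events about the configuration are always defined from the original sequence of nodes.

The \emph{line} of $i$ is the sequence $i,p(i),p(p(i)),\dots,1$. For real $t\in[1,i)$, let $A_t^+$ be the smallest index on the line that exceeds $t$, and let $A_t^-:=p(A_t^+)\le t$. Let $D_t$ be the largest distance from $x$ to a node of the line with index at least $A_t^-$.

The proofs rest on three lemmas. The first says that the line stays close to $x$.

\begin{lemma}\label{lem_line}
Suppose that all nodes lie in $S$, where $S=Q$ or $S=\mathbb{R}^d$, and that the first condition in~(\ref{ces}) holds. Let $x\in S$ and $r_0\in(0,\infty]$, and suppose that $1/b\le f\le b$ on $S\cap B(x,r_0)$. Then
\begin{equation}\label{disp}
\PP_{i,x}\big(D_t>ut^{-1/d}\big)\le Ce^{-c\sqrt u}
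\end{equation}
for $t_*\le t<i$ and $1\le u<r_0t^{1/d}$. Here $c,C$ depend only on $d$ and $b$, and $t_*$ also depends on the rate of convergence.
\end{lemma}

\emph{Proof of Lemma~\ref{lem_line}}: If $S=Q$, we may assume $ut^{-1/d}\le\sqrt d$. Every ball used below is centred in $S$ and then has at least a fixed fraction of its volume in $S$. Put $\Lambda=3/(1-2^{-1/(2d)})$. We first treat one range of indices $(s,2s]$ and then combine the ranges.

\step1 Let $s\ge t_*$ and $\lambda\ge1$. In this step we measure lengths in units of $s^{-1/d}$, and we assume that $B(x,(\Lambda+2)\lambda)$ lies in the ball on which $f$ is controlled. Call the nodes with index at most $s$ \emph{old}. Divide $(s,2s]$ into $W$ equal windows, where $W$ is a constant chosen below. If $t_*$ is large, then on $S\cap B(x,(\Lambda+2)\lambda)$ the old nodes have intensity at least $1/(2b)$ and each window has intensity at most $2b/W$.

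Let $E(s,\lambda)$ be the event that every point of $S\cap B(x,(\Lambda+1)\lambda)$ has an old node within distance $\lambda$. Covering this set by boundedly many balls of radius $\lambda/2$ gives $\PP(E(s,\lambda)^c)\le Ce^{-c\lambda^d}$.

A \emph{long path} is a sequence $j_0>\dots>j_l$ in $(s,2s]$ such that $j_r=p(j_{r-1})$, $|X_{j_0}-x|\le\Lambda\lambda$, and the lengths $\rho_r=|X_{j_r}-X_{j_{r-1}}|$ have sum in $(\lambda,2\lambda]$. For such a path, the open ball $B(X_{j_{r-1}},\rho_r)$ contains no old node and none of $X_{j_r},\dots,X_{j_l}$. Let $U$ be the part of $S$ covered by these balls.

Suppose that $n_a$ of the radii lie in $[2^a,2^{a+1})$, where $a\ge0$. The corresponding centres are at least $2^a$ apart, so $|U|\ge c\,n_a2^{ad}\ge c\,n_a2^a$. Hence
\[\sqrt\lambda\le\sum_r\sqrt{\rho_r}\le l+\sum_{a\ge0}n_a2^{(a+1)/2}\le l+C|U|.\]
Given positions of $j_0,\dots,j_l$ with this separation and total length, the probability that $U$ contains no old node is therefore at most
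\[e^{-|U|/(2b)}\le e^{-c\sqrt\lambda}\prod_{r=1}^lCe^{-c\sqrt{\rho_r}}.\]
There are at most $2^{l+W}$ monotone assignments of $j_0,\dots,j_l$ to windows. For each one, sum over the indices in the assigned windows and integrate over the positions. The expected number of long paths is then at most
\[e^{-c\sqrt\lambda}\sum_{l\ge1}2^{l+W}\,C\lambda^d\,(C/W)^l,\]
where $C$ does not depend on $W$. For a large constant $W$, this is at most $C'\lambda^de^{-c\sqrt\lambda}$.

\step2 We may assume $v:=u/(\Lambda+2)\ge1$. For $a\ge0$ put
\[s_a=2^at,\qquad\lambda_a=v2^{a/(2d)},\qquad\eta_a=\lambda_as_a^{-1/d}.\]
Then $3\sum_{a'\ge a}\eta_{a'}=\Lambda\eta_a$ and $(\Lambda+2)\eta_a\le ut^{-1/d}$. By Step 1, with probability at least $1-Ce^{-c\sqrt u}$, for every $a$ the event $E(s_a,\lambda_a)$ holds and there is no long path with parameters $s_a,\lambda_a$. On this event, we claim that the steps of the line starting from nodes of $(s_a,2s_a]$ have total length at most $3\eta_a$.

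We use downward induction on $a$. If $i$ belongs to this range, its own step has length at most $\eta_a$. The first node of the line in the range, other than $i$, lies within $\Lambda\eta_a$ of $x$. Suppose that the steps starting in the range from this node onwards have total length more than $2\eta_a$. Stop when their accumulated length first exceeds $\eta_a$. The last step taken starts within $(\Lambda+1)\eta_a$ of $x$, so it has length at most $\eta_a$. The accumulated length is thus at most $2\eta_a$, and so the line has not yet left the range. This gives a long path, a contradiction.

The claim gives $D_t\le\Lambda\eta_0\le ut^{-1/d}$. \qed

For data in ${\cal P}$ we have $D_t\le\sqrt d$. After enlarging $C$, the bound~(\ref{disp}) therefore holds for all $x\in Q$, $1\le t<i$ and $u\ge1$. For $1\le t'\le t$, the ball $B(x,ut^{-1/d})$ contains one of the first $t'$ nodes with probability at most $Cu^dt'/t$. Taking $u=(t/t')^{1/(2d)}$, we get
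\begin{equation}\label{gap}
\PP_{i,x}(A_t^-\le t')\le C(t'/t)^{1/2}.
\end{equation}

The second lemma constructs the optimal rule.

\begin{lemma}\label{lem_up}
For $n\ge2$ and $k\ge1$ there is a $k$-local rule, of the form described in Theorem~\ref{thm_rate}, such that
\[\|Z_i-h(x)\|_q\le C_qN^{-1/2}\]
for all data in ${\cal P}$, all $n<i\le2n$, all $x\in Q$ and all $q\ge2$. For $k=1$ it is the rule~(\ref{one}).
\end{lemma}

\emph{Proof of Lemma~\ref{lem_up}}: Note that $K/\kappa^d\ge\kappa\ge1$. If $k>K/\kappa^d$, we use only $\lfloor K/\kappa^d\rfloor$ neighbours, which changes $N$ by a bounded factor. So assume $k\le K/\kappa^d$ and put
\[m=\min(k,\kappa),\qquad M=km^d,\qquad t_0=\max(1,m^{1/g}/2),\qquad J=\log(i/t_0).\]
Considering the cases $m=k$ and $m=\kappa$ separately, we find
\begin{equation}\label{par}
J\ge\log2,\qquad N\le CMJ,\qquad M^{1+d/(2\beta)}\le2t_0,\qquad M\le m^{d+1/g}.
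\end{equation}
In each doubling of time after $t_0$, the nodes will pool groups of about $M$ nearby labels. The pooled estimates are then averaged along the line. Step 1 defines the rule, Step 2 shows that the pooling rarely fails, and Step 3 bounds the error.

\step1 Each node $j>t_0$ forms a polynomial $V_j$ of degree less than $\beta$. Its \emph{default} value is the constant $Y_{p(j)}$. We will choose small constants $c_1,c_2$ and large constants $C_1,m_0$, in this order. If $m<m_0$, every node uses the default.

Let $m\ge m_0$, and put $W=\lfloor c_2m\rfloor$ and $L=\lfloor W/(8d)\rfloor$. The following construction is made for each power of two $s\ge t_0/4$. Divide $Q$ into congruent cubes, called \emph{blocks}, and each block into $L^d$ congruent cubes, called \emph{cells}, so that a cell has volume between $2^{-d}c_1k/s$ and $c_1k/s$. This is possible because $M\le s$ by~(\ref{par}) when $m_0$ is large. A block has side of order $(M/s)^{1/d}$. In each block fix a rooted spanning tree of face-adjacent cells with depth at most $d(L-1)$.

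For a given block, let $\phi(y)$ be the vector of monomials of degree less than $\beta$, in coordinates that map the block onto $[0,1]^d$. Its first entry is $1$. The \emph{statistic} of a node $l$ in the block is the pair $(\phi(X_l)\phi(X_l)^T,\ Y_l\phi(X_l))$.

Each node of $(s,2s]$ has two registers, which stay empty unless they are filled on arrival as follows.
\begin{itemize}
\item \emph{Subtotal.} Suppose that in every child of its cell, the node consults some node of $(s,2s]$ with a filled subtotal. It takes the earliest such subtotal from each child and adds them. It also adds the statistics of the consulted nodes of $(s/2,s]$ in its own cell. The sum is its subtotal.
\item \emph{Total.} In the root cell the total equals the subtotal. In any other cell it is copied from the earliest consulted node of $(s,2s]$ in the parent cell with a filled total, if there is one.
\end{itemize}
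A filled total $(\Gamma,v)$ is always the sum of the statistics of a set of distinct nodes of $(s/2,s]$ in the block, and this set depends only on the locations. Call $\Gamma$ \emph{regular} if its least eigenvalue is at least $M/C_1$ and the number $\Gamma_{11}$ of these nodes is at most $C_1M$.

A node $j\in(2s,4s]$ looks for the earliest consulted node of $(s,2s]$ in its own cell with a filled total $(\Gamma,v)$. If there is one and $\Gamma$ is regular, it sets $V_j(y)=\phi(y)^T\Gamma^{-1}v$. Otherwise it uses the default.

Finally, for every value of $m$, let $\omega(j)=\max(0,\log(j/t_0))$. Define polynomials $P_j$ by $P_j=0$ for $j\le t_0$ and
\[\omega(j)P_j=\omega(p(j))P_{p(j)}+\big(\omega(j)-\omega(p(j))\big)V_j\qquad\text{for }j>t_0.\]
The prediction is $Z_j=P_j(X_j)$. Node $j$ stores $j,X_j,Y_j,P_j$ and its two registers. For $k=1$ we recover~(\ref{one}). Unrolling the recursion gives
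\begin{equation}\label{unroll}
Z_i=\frac1J\int_{t_0}^iV_{A_t^+}(x)\,\frac{dt}t.
\end{equation}

\step2 Let $F_t$ be the event that node $A_t^+$ uses the default. We show that for every $q$ and every $t\in[t_0,i)$,
\begin{equation}\label{fail}
\PP_{i,x}(F_t)\le C_qM^{-q}.
\end{equation}
If $m<m_0$, then $M$ is bounded by~(\ref{par}) and there is nothing to prove. Otherwise, call a block \emph{good} if the following three conditions hold.
\begin{enumerate}
\item[(a)] For each of its cells, at most $k$ of the first $4s$ nodes lie within $2\sqrt d$ cell sides of that cell.
\item[(b)] The matrix $\Gamma$ formed from all nodes of $(s/2,s]$ in the block is regular.
\item[(c)] For any two of its cells, consider the walk in the tree from the first to the root and on to the second. There is an increasing sequence of nodes of $(s,2s]$ that lie in the successive cells of this walk.
\end{enumerate}
Under (a), a node of $(s,4s]$ in the block consults all its predecessors in its own and in face-adjacent cells. So the first subtotal in a cell is filled by the first node of $(s,2s]$ to arrive there after all children have a subtotal. By induction, its index is the maximum, over the leaves below that cell, of the earliest time at which the walk from the leaf to the cell can be completed as in (c). The same reasoning applies to totals on the way back from the root. Hence (a) and (c) imply that every cell receives the full sum over the block by time $2s$. By (b), no node of $(2s,4s]$ in a good block uses the default.

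We now bound the probability that a block is not good. By~(\ref{rate}), the first $4s$ nodes have intensity at most $8bs$. Any $w\ge16b^2s^{1-g}$ consecutive ones among them have intensity at least $w/(2b)$. Also $m\le3s^g$, since $s\ge m^{1/g}/8$ and $g<1/2$.

For small $c_1$, each count in (a) has mean at most $k/2$. So (a) fails with probability at most $L^de^{-ck}$.

For (c), take $W$ disjoint windows of $\lfloor s/W\rfloor$ consecutive indices in $(s,2s]$. Since $m\le3s^g$ and $m\le k$, for small $c_2$ each window puts an expected number of at least one node in each cell. It therefore hits a given cell with probability at least $1/2$. In each window, try to advance one cell along the walk. The windows are independent and the walk has at most $2dL\le W/4$ cells. By Hoeffding's inequality, (c) fails with probability at most $L^{2d}e^{-W/8}$.

In (b), the matrix $\EE\Gamma$ has least eigenvalue at least $cM$, because the monomials are linearly independent on $[0,1]^d$. Each entry of $\Gamma$ is a sum of independent $[0,1]$-valued variables with total mean at most $CM$. By Bernstein's inequality, for large $C_1$ condition (b) fails with probability at most $Ce^{-cM}$. Altogether, a block fails to be good with probability at most $Ce^{-cm}$.

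Let $u\ge1$. By~(\ref{disp}) and~(\ref{gap}), outside an event of probability $Cu^{-1/2}$ we have $A_t^+\le ut$ and $D_t\le ut^{-1/d}$. This leaves at most $Cu$ possible values of $s$ with $A_t^+\in(2s,4s]$, and at most $Cu^{d+1}$ possible blocks for each. Hence
\[\PP_{i,x}(F_t)\le Cu^{-1/2}+Cu^{d+2}e^{-cm}.\]
Taking $u=e^{cm/(d+3)}$ and using $M\le m^{d+1/g}$ proves~(\ref{fail}).

\step3 Write $V_{A_t^+}(x)=\sum_lw_l(t)Y_l$. The vector $w(t)$ depends only on the locations and is supported on $(A_t^+/8,A_t^+)\cup\{A_t^-\}$. Let $|w(t)|$ be its Euclidean norm, and put
\[e(t)=\sum_lw_l(t)h(X_l)-h(x),\qquad\xi_t=1+(A_t^+)^{1/d}\,|X_{A_t^+}-x|.\]
By~(\ref{gap}), the event $\{2^at<A_t^+\le2^{a+1}t\}$ has probability at most $C2^{-a/2}$. On this event $\xi_t\le1+(2^{a+1}t)^{1/d}D_{2^at}$. So~(\ref{disp}) and the Cauchy--Schwarz inequality give $\|\xi_t\|_q\le C_q$.

Outside $F_t$ there are at most $C_1M$ nonzero weights, namely $w_l(t)=\phi(x)^T\Gamma^{-1}\phi(X_l)$. Each is at most $C\xi_t^\beta/M$ in absolute value, and the corresponding nodes lie within $C\xi_t(M/t)^{1/d}$ of $x$. These weights reproduce polynomials of degree less than $\beta$. A Taylor expansion of $h$ at $x$ therefore gives $|e(t)|\le C\xi_t^{2\beta}(M/t)^{\beta/d}$. On $F_t$ we have $|w(t)|=1$ and $|e(t)|\le CD_t^{\min(\beta,1)}$. From~(\ref{disp}) and~(\ref{fail}) we conclude that
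\begin{equation}\label{mom}
\big\||w(t)|\big\|_q\le C_qM^{-1/2},\qquad
\|e(t)\|_q\le C_q\big((M/t)^{\beta/d}+M^{-1/2}t^{-\min(\beta,1)/d}\big).
\end{equation}

By~(\ref{unroll}),
\[Z_i-h(x)=\frac1J\int_{t_0}^ie(t)\frac{dt}t+\sum_l\bar w_l\,(Y_l-h(X_l)),\qquad\bar w:=\frac1J\int_{t_0}^iw(t)\frac{dt}t.\]
Since $(M/t_0)^{\beta/d}\le CM^{-1/2}$ by~(\ref{par}), the first term has $L^q$ norm at most $C_qM^{-1/2}/J$. Given the locations, the second term is a weighted sum of independent, centred, bounded variables. By Hoeffding's inequality, its $L^q$ norm is at most $C_q\||\bar w|\|_q$.

To bound $|\bar w|$, let $t'<t/64$ and $\tau=\sqrt{tt'}$. If $A_\tau^->t'$, then $w(t')$ is supported below $\tau$. If $A_t^->\tau$, then $w(t)$ is supported above $\tau$. By~(\ref{gap}), the two supports intersect with probability at most $C(t'/t)^{1/4}$. H\"older's inequality and~(\ref{mom}) now give, for all $t_0\le t'\le t<i$,
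\[\|\langle w(t),w(t')\rangle\|_q\le C_qM^{-1}(t'/t)^{1/(8q)}.\]
Integrating over $t$ and $t'$ yields $\||\bar w|^2\|_q\le C_q/(MJ)$. Thus $\|Z_i-h(x)\|_q\le C_q(MJ)^{-1/2}$, and~(\ref{par}) completes the proof. \qed

The third lemma limits the number of nearby labels that can reach a node under any protocol.

\begin{lemma}\label{lem_cone}
For every $k$ there are densities $f_j\le2^d$ on $Q$, all uniform if $\gamma\ge\gamma_*$, such that
\begin{equation}\label{discr}
\sup_{x\in Q}\Big|\sum_{j=1}^t(f_j(x)-1)\Big|\le\min(t^{1-\gamma},t/6)\qquad\text{for all }t\ge1,
\end{equation}
and the following holds. For $n\ge2$, $i\le2n$, $x\in Q$ and every cube $Q_0$ of side at most $N^{-1/(2\beta)}$,
\begin{equation}\label{cone}
\EE_{i,x}\,\#\{j\in{\cal C}_i:X_j\in Q_0\}\le CN.
\end{equation}
\end{lemma}

\emph{Proof of Lemma~\ref{lem_cone}}: We define the densities, bound the distance that a chain travels in one doubling of time, combine these bounds, and count the nodes reached.

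\step1 Let $\Lambda$ and then $C_*$ be large constants. An \emph{epoch} is a range $(s,2s]$ in which $s\ge C_*k$ is a power of two. At most $2C_*k$ nodes precede the first epoch. An epoch is \emph{bursty} if $\gamma<\gamma_*$ and $s^\gamma\le k$, and \emph{plain} otherwise. All nodes outside bursty epochs are uniform on $Q$. Put
\[\ell_s=(k/s)^{1/d},\qquad r_s=m_s\ell_s,\]
where $m_s=s^\gamma$ in a bursty epoch and $m_s=k$ in a plain one. Then $r_{2s}\le2^{-\eta}r_s$, where $\eta=1/d-\gamma_*>0$.

In a bursty epoch, divide $Q$ into congruent cubes of side between $\Lambda\ell_s$ and $2\Lambda\ell_s$, with an even number along each axis. Give the cubes $2^d$ colours according to the parities of their coordinates. Distinct cubes of the same colour are then at least $\Lambda\ell_s$ apart. Let $T\in[s^\gamma,2s^\gamma)$ be a power of two. Divide the epoch into $2^dT$ equal \emph{runs} and colour the runs cyclically. Each node of a run is uniform on the union of the cubes of that colour.

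The sum of $f_j-1$ over a full cycle vanishes, and over an initial part of a cycle it is at most $s/T\le s^{1-\gamma}$ in absolute value. This gives~(\ref{discr}) for large $C_*$. It also shows that at the start of every epoch the first $s$ nodes have intensity exactly $s$.

\step2 Fix an epoch. Call a point \emph{$\theta$-covered} if at least $k$ of the first $s$ nodes lie at distance less than $\theta$ from it. We use the following observation. Suppose that $j>s$, that $G_j$ has a member located at $y$, and that all points of $Q$ within $2\theta$ of $y$ are $\theta$-covered. Then
\begin{equation}\label{small}
\text{all members of $G_j$ lie within $\theta$ of $X_j$.}
\end{equation}
Indeed, if $|X_j-y|>2\theta$, consider the point at distance $2\theta$ from $y$ on the segment towards $X_j$. The $k$ nodes covering it are all closer to $X_j$ than $y$ is, which is impossible. So $X_j$ is itself $\theta$-covered, and~(\ref{small}) follows.

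Put $\Lambda_1=2/(1-2^{-\eta/2})$. For $\lambda\ge1$, let $H(s,\lambda)$ be the event that $x$ is $\lambda r_s$-covered and that the following holds. Whenever $j_1>\dots>j_l$ is a chain in the epoch and $G_{j_1}$ has a member at a point $y$ with $|y-x|\le\Lambda_1\lambda r_s$, all members of $G_{j_1},\dots,G_{j_l}$ lie within $\lambda r_s$ of $y$. We claim that for every $q$,
\begin{equation}\label{H}
\PP(H(s,\lambda)^c)\le C_q\lambda^{-q}.
\end{equation}
We may assume that $\lambda$ exceeds a large constant. We may also assume $\lambda r_s\le\sqrt d$, since otherwise the event is certain.

Suppose that the epoch is bursty, and take $\theta=\Lambda\ell_s/3$. Cover $Q$ by at most $Cs$ balls of radius $\theta/2$ centred in $Q$. For large $\Lambda$, the Chernoff bound shows that all of $Q$ is $\theta$-covered except with probability $Cse^{-k}$. Since $k\ge s^\gamma$ and $\lambda\le\sqrt d\,s$, this is at most $C_q\lambda^{-q}$. When $Q$ is covered, consecutive hosts in a chain are within $2\theta<\Lambda\ell_s$ of each other by~(\ref{small}). The chain therefore stays in one cube during each run. All its members lie within $CT\ell_s\le\lambda r_s$ of $y$, which proves~(\ref{H}) in this case.

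Suppose that the epoch is plain. For a small constant $c_3\le1/4$, put
\[\theta=c_3\lambda^{1/(d+1)}\ell_s,\qquad
l_0=\Big\lfloor\frac{\lambda r_s}{2\theta}\Big\rfloor\ge\frac{\lambda^{d/(d+1)}k}{4c_3}.\]
By the same covering argument, every point of $Q$ within $(\Lambda_1+2)\lambda r_s$ of $x$ is $\theta$-covered, except with probability $C(\lambda k)^d\exp(-c\lambda^{d/(d+1)}k)$. Then~(\ref{small}) applies successively to the first $l_0$ meetings of any chain as above, and their members lie within $2\theta l_0\le\lambda r_s$ of $y$.

It remains to exclude such chains with $l_0$ terms. The first host lies within $(\Lambda_1+1)\lambda r_s$ of $x$, and consecutive hosts are within $2\theta$ of each other. The expected number of decreasing sequences in the epoch with these properties is at most
\[\frac{s^{l_0}}{l_0!}\,C(\lambda r_s)^d(C\theta^d)^{l_0-1}
\le C\Big(\frac{\lambda r_s}\theta\Big)^d\Big(\frac{Ces\theta^d}{l_0}\Big)^{l_0}.\]
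Since $s\theta^d/l_0\le4c_3^{d+1}$, for small $c_3$ this is at most $C(\lambda k)^d2^{-l_0}$. Both error probabilities are at most $C(\lambda k)^de^{-c\sqrt{\lambda k}}$, and~(\ref{H}) follows.

\step3 Fix an epoch $(s,2s]$ and $u\ge1$. For $a\ge0$ put $s_a=2^as$ and $\lambda_a=u2^{a\eta/2}$. By~(\ref{H}), all the events $H(s_a,\lambda_a)$ hold except with probability $C_qu^{-q}$. Suppose they do, and follow any chain backwards from $i$. If $i\in(s_a,2s_a]$, then the members of $G_i$ lie within $\lambda_ar_{s_a}$ of $x$. By downward induction on $a$, the meetings of the chain hosted in $(s_a,2s_a]$ have all their members within
\[2\sum_{a'\ge a}\lambda_{a'}r_{s_{a'}}\le\Lambda_1\lambda_ar_{s_a}\]
of $x$. In particular, all nodes of ${\cal C}_i\cap(s,2s]$ lie within $\Lambda_1ur_s$ of $x$.

The number of nodes of $(s,2s]$ within this distance has $L^2$ norm at most $Cu^dsr_s^d$, because $f_j\le2^d$ and $sr_s^d=km_s^d\ge1$. Take $q=2d+2$, let $u$ run through the powers of two, and apply the Cauchy--Schwarz inequality. We obtain
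\begin{equation}\label{epoch}
\EE_{i,x}\,\#({\cal C}_i\cap(s,2s])\le Ckm_s^d\sum_{a\ge0}2^{ad}2^{-a(d+1)}\le C'km_s^d.
\end{equation}

\step4 If $N=K$, then the expected number of the first $2n$ nodes in $Q_0$ is at most $2^{d+1}nK^{-d/(2\beta)}=2^{d+1}K$, and~(\ref{cone}) holds. So let $N<K$.

If $\gamma<\gamma_*$, then $m_s=\min(k,s^\gamma)$ and $\kappa=n^\gamma$. Sum~(\ref{epoch}) over the epochs with $s\le2n$. The bursty ones give a geometric series of order at most $k\min(k,\kappa)^d$. Plain ones occur only if $k<2\kappa$, and there are at most $C\log(e+\kappa/k)$ of them. Adding the nodes before the first epoch gives $\EE_{i,x}\#{\cal C}_i\le CN$.

If $\gamma\ge\gamma_*$, then $\kappa^{d+1}=K$, so $k<\kappa$ and $N\ge k^{d+1}$. Put $t_1=k^{1/\gamma_*}$. The first $2t_1$ nodes contribute at most $2t_1N^{-d/(2\beta)}\le2k^{d+1}$ to~(\ref{cone}). Apart from at most $2C_*k$ nodes, the others lie in epochs with $t_1\le s\le2n$. There are at most $C\log(e+\kappa/k)$ such epochs, and each contributes at most $Ck^{d+1}$. \qed

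\emph{Proof of Theorem~\ref{thm_rate}}: The upper bound is Lemma~\ref{lem_up} with $q=2$.

For the lower bound we use the densities of Lemma~\ref{lem_cone} in the standard hypercube argument~\cite[Chapter 2]{T}. By~(\ref{discr}), they satisfy~(\ref{rate}) with $f=1$, and $\sum_{n<i\le2n}f_i\ge n/2$ on $Q$. Let $r=1/\lceil N^{1/(2\beta)}\rceil$, and divide $Q$ into cubes $Q_a$ of side $r$ with centres $z_a$. For a set ${\cal A}$ of these cubes and signs $\sigma_a=\pm1$, define
\begin{equation}\label{cube}
h_\sigma(x)=\frac12+c_0r^\beta\sum_{a\in{\cal A}}\sigma_a\,\psi\Big(\frac{x-z_a}r\Big),\qquad
\psi(z)=\big(\max(0,1-4|z|^2)\big)^\beta.
\end{equation}
These functions have the required smoothness if $c_0=c_0(d,\beta)\le1/4$ is small. Let the labels be Bernoulli with mean $h_\sigma(X_j)$, and choose the signs independently and uniformly at random.

Fix $n<i\le2n$, $a\in{\cal A}$ and $x\in B(z_a,r/4)$. By~(\ref{cone}) and Markov's inequality, with $\PP_{i,x}$-probability at least $1/2$ the cube $Q_a$ contains at most $2CN$ nodes of ${\cal C}_i$. Condition on such locations, on the seed and on the other signs. Among the labels available to node $i$, only those of these nodes depend on $\sigma_a$.

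The Hellinger affinity of the Bernoulli laws with means $\frac12\pm\delta$ is $\sqrt{1-4\delta^2}\ge e^{-4\delta^2}$ for $|\delta|\le1/4$. So the two laws of $(Y_j)_{j\in{\cal C}_i}$ have affinity at least $\exp(-8CNr^{2\beta})\ge c$. By Le Cam's inequality, any test between two equally likely laws errs with probability at least a quarter of their squared affinity. Hence every guess $\hat\sigma$ of $\sigma_a$ made by node $i$ satisfies
\begin{equation}\label{test}
\PP_{i,x}(\hat\sigma\ne\sigma_a)\ge c,
\end{equation}
where the probability includes the choice of signs.

Let $\hat\sigma=1$ if $Z_i>1/2$ and $\hat\sigma=-1$ otherwise. A wrong guess forces $|Z_i-h_\sigma(x)|\ge cr^\beta$. Take ${\cal A}$ to be the set of all cubes, so that the balls $B(z_a,r/4)$ fill a fixed fraction of $Q$. Integrating against $f_i$ and averaging over $i$, we see that the risk averaged over $\sigma$ is at least $cr^{2\beta}\ge c'/N$. \qed

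The lower bound uses the label distribution only through the estimate on the affinity. It therefore also holds in the additive noise model of~\cite{G}, for instance with noise density $4\cos^2(2\pi y)$ on $[-\frac14,\frac14]$, whose square root is Lipschitz.

\medskip
\emph{Proof of Theorem~\ref{thm_one}}: As in~(\ref{unroll}),
\[Z_i=\frac1{\log i}\int_1^iY_{A_t^-}\,\frac{dt}t.\]
Let $\bar Z_i$ be the same average with each $Y_j$ replaced by $h_j(X_j)$. Let $\mu$ be the law with density $f$, and put $\varepsilon_{t,u}(x)=\sup_{i>t}\PP_{i,x}(D_t>ut^{-1/d})$. For $\mu$-almost every $x$, the density $f$ is positive and continuous at $x$. For these $x$, Lemma~\ref{lem_line} gives
\begin{equation}\label{tight}
\lim_{u\to\infty}\limsup_{t\to\infty}\varepsilon_{t,u}(x)=0.
\end{equation}

We first bound the bias. Let $e_t(x)=\sup_{i>t}\EE_{i,x}|h_{A_t^-}(X_{A_t^-})-h(x)|\le1$. With $B=B(x,ut^{-1/d})$,
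\[e_t(x)\le\varepsilon_{t,u}(x)+\sum_{j\le t}\int_B|h_j(y)-h(y)|f_j(y)\,dy+\int_B|h(y)-h(x)|\sum_{j\le t}f_j(y)\,dy.\]
Fix $u$ and let $t\to\infty$. The integral of the second term with respect to $dx$ is a constant multiple of $u^dt^{-1}\sum_{j\le t}\EE|h_j(X_j)-h(X_j)|$, which tends to zero. So this term tends to zero in $\mu$-measure. For $\mu$-almost every $x$ and large $t$, the sum $\sum_{j\le t}f_j$ is at most $C(x)t$ on $B$. So the third term tends to zero $\mu$-almost everywhere, by the Lebesgue differentiation theorem. With~(\ref{tight}) this gives $\int e_t\,d\mu\to0$. Consequently
\begin{equation}\label{bias}
\int\max_{\sqrt n\le i\le n}\EE_{i,x}|\bar Z_i-h(x)|\,\mu(dx)\le\frac2{\log n}\int_1^n\Big(\int e_t\,d\mu\Big)\frac{dt}t\longrightarrow0.
\end{equation}

Next, the labels are independent given the locations, so
\[\EE_{i,x}(Z_i-\bar Z_i)^2\le\frac2{(\log i)^2}\int_1^i\int_1^t\PP_{i,x}(A_t^-\le t')\,\frac{dt'}{t'}\,\frac{dt}t.\]
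For $\mu$-almost every $x$, fixed $u$ and large $t'$, the probability is at most $\varepsilon_{t,u}(x)+C(x)u^dt'/t$. For each fixed $T$, the pairs with $t'\le T$ or $t/t'\le T$ contribute $O(1/\log i)$. Let $i$, $T$ and $u$ tend to infinity in this order. By~(\ref{tight}), $\EE_{i,x}(Z_i-\bar Z_i)^2\to0$ for $\mu$-almost every $x$.

Together with~(\ref{bias}), this shows that $\Delta_n(x):=\max_{\sqrt n\le i\le n}\EE_{i,x}|Z_i-h(x)|\le1$ satisfies $\int\Delta_n\,d\mu\to0$. By Scheff\'e's lemma, $\frac1n\sum_{i\le n}f_i\to f$ in $L^1$. Hence
\[\frac1n\sum_{i=1}^n\EE|Z_i-h(X_i)|\le\frac1{\sqrt n}+\int\Delta_n(x)\,\frac1n\sum_{i=1}^nf_i(x)\,dx\longrightarrow0.\]
By~(\ref{ces}) we may replace $h$ by $h_i$ on the left. The theorem follows because $|Z_i-h_i(X_i)|\le1$. \qed

\section{Classification of Inhomogeneous Data by Local Rules}\label{sec_class}

Now let $Y_i\in\{0,1\}$. A $k$-local classifier is a $k$-local rule with predictions $\hat Y_i\in\{0,1\}$. The Bayes error of node $i$ is $L_i^*:=\EE\min(h_i(X_i),1-h_i(X_i))$.

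For $\alpha\ge0$ and $b'>0$, let ${\cal P}_\alpha$ consist of the members of ${\cal P}$ that have binary labels and satisfy the margin condition
\begin{equation}\label{margin}
\big|\{x\in Q:0<|h(x)-\tfrac12|\le u\}\big|\le b'u^\alpha\qquad\text{for all }u>0.
\end{equation}
Taking the infimum over $k$-local classifiers, define
\[{\cal E}(n,k):=\inf\ \sup_{{\cal P}_\alpha}\ \frac1n\sum_{i=n+1}^{2n}\big(\PP(\hat Y_i\ne Y_i)-L_i^*\big).\]

\begin{theorem}\label{thm_class}
(i) Under the assumptions of Theorem~\ref{thm_one}, let $\hat Y_i=\ind(Z_i>\frac12)$ with $Z_i$ as in~(\ref{one}). Then
\[\frac1n\sum_{i=1}^n\PP(\hat Y_i\ne Y_i)\longrightarrow L^*:=\int\min(h,1-h)f\,dx.\]
For every classifier, local or not, the lower limit of the average error is at least $L^*$.

(ii) Let $0\le\alpha\le1/\beta$, and let $b'$ be at least a constant depending only on $d,\beta$ and $\alpha$. Then for all $n\ge2$ and $k\ge1$,
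\[cN^{-(1+\alpha)/2}\le{\cal E}(n,k)\le CN^{-(1+\alpha)/2},\]
where $c,C>0$ do not depend on $n$ or $k$. The upper bound holds for all $\alpha\ge0$ and $b'>0$.
\end{theorem}

Part (i) allows the set $\{h=\frac12\}$ to have positive probability. When $N=K$, the rate in part (ii) is the one obtained for i.i.d.\ data by Audibert and Tsybakov~\cite{AT}. We follow their way of using the margin condition.

\medskip
\emph{Proof of Theorem~\ref{thm_class}}: Given $X_i$, the prediction $\hat Y_i$ is independent of $Y_i$. Therefore
\begin{equation}\label{excess}
\PP(\hat Y_i\ne Y_i)-L_i^*=\int|2h_i(x)-1|\ \PP_{i,x}\big(\hat Y_i\ne\ind(h_i(x)>\tfrac12)\big)f_i(x)\,dx.
\end{equation}
The right side is nonnegative. For $\hat Y_i=\ind(Z_i>\frac12)$ it is at most $2\EE|Z_i-h_i(X_i)|$. By~(\ref{ces}) and Scheff\'e's lemma, $\frac1n\sum_{i\le n}L_i^*\to L^*$. Part (i) now follows from Theorem~\ref{thm_one}.

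For the upper bound in (ii), threshold the rule of Lemma~\ref{lem_up} at $\frac12$, and write $\delta(x)=|h(x)-\frac12|$. By Markov's inequality with $q=\alpha+2$, the probability in~(\ref{excess}) is at most $\min\{1,C(\sqrt N\delta(x))^{-\alpha-2}\}$. Also $\sum_{i\le2n}f_i\le4bn$. Split the integral according to the dyadic size of $\sqrt N\delta(x)$ and use~(\ref{margin}). This gives
\[{\cal E}(n,k)\le C\sum_{a\ge0}\big(2^aN^{-1/2}\big)^{1+\alpha}\,2^{-a(\alpha+2)}\le C'N^{-(1+\alpha)/2}.\]

For the lower bound, use the densities of Lemma~\ref{lem_cone} and the functions~(\ref{cube}), with $\lceil r^{\alpha\beta-d}\rceil$ cubes in ${\cal A}$. Since $\alpha\beta\le1\le d$, their total volume lies between $r^{\alpha\beta}$ and $2r^{\alpha\beta}$. For $v>0$,
\[|\{0<\psi\le v\}|\le C\min(1,v^{1/\beta})\le Cv^\alpha.\]
So the left side of~(\ref{margin}) is at most $Cr^{\alpha\beta}(u/(c_0r^\beta))^\alpha=Cc_0^{-\alpha}u^\alpha$, and the margin condition holds. On each ball $B(z_a,r/4)$ with $a\in{\cal A}$ we have $|2h_\sigma-1|\ge cr^\beta$. Apply~(\ref{test}) with $\hat\sigma=2\hat Y_i-1$, substitute in~(\ref{excess}), and use $\sum_{n<i\le2n}f_i\ge n/2$. The excess error averaged over $i$ and $\sigma$ is then at least $cr^\beta r^{\alpha\beta}\ge c'N^{-(1+\alpha)/2}$. \qed

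\section{Applications and Future Directions}\label{sec_conc}

We interpret the results in the two network examples of~\cite{G}.

\subsection*{Regression Application}
Let $Y_i$ be a bounded, noisy measurement of the power needed at the position $X_i$ in a planar square. Suppose that the data lie in ${\cal P}$ with a Lipschitz power profile, so that $d=2$, $\beta=1$ and $\gamma_*=1/6$. A base station that sees all the data can achieve squared error of order $n^{-1/2}$. A node that averages raw measurements needs order $n^{1/2}$ neighbours to match this.

By~(\ref{kstar}), nodes that relay short summaries need only order $n^{1/6}$ neighbours when $\gamma\ge1/6$. When $\gamma<1/6$ they need order $n^{1/2-2\gamma}$ in the worst case. The proof of Lemma~\ref{lem_cone} explains the loss. If arrivals come in bursts confined to separated areas, then information moves only one area per burst, however many nodes the burst contains.

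\subsection*{Classification Application}
In a cognitive radio network, let $Y_i$ record whether unlicensed user $i$ interferes with the licensed user, and suppose that each user learns $Y_i$ after making its decision. Under the assumptions of Theorem~\ref{thm_one}, a new user needs only its own arrival number and three numbers from its nearest neighbour: that neighbour's arrival number, score $Z$ and outcome $Y$. By Theorem~\ref{thm_class}(i), the resulting long run error equals that of users who know the environment completely.

\subsection*{Future Directions}
We do not know whether~(\ref{one}) is consistent for every law of i.i.d.\ locations, since Lemma~\ref{lem_line} needs local upper and lower bounds on a density. For large $k$ our rule uses the parameters of the class ${\cal P}$, and an adaptive local rule would be desirable. Our messages are real numbers, and it remains to determine how~(\ref{N}) changes when a node may store only a bounded number of bits.

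\end{document}
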